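# Representing Factorial Hidden Markov Models by Influence Processes: A Transition in the Sensor Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An influence process replaces one large hidden Markov chain with a team of small chains. At every step, each chain independently picks one teammate at random and responds to it. We ask how many states per chain are needed to reproduce a given process when the team may be arbitrarily large.

For factorial hidden Markov models with local sensors, the answer depends on the sensor noise. Suppose the noise exceeds a threshold determined by the alphabet sizes, degrees and mixing time. Then a model with $n$ chains is reproduced exactly by a stationary influence process with $O(n)$ chains, whose clock is faster by a constant factor. All its chains have two states, except those that display the observations. In contrast, suppose noiseless sensors report independent uniform bits on the vertices of a graph $\Gamma$ and their parities on its edges. Then arbitrarily good approximation needs exactly $2^{\operatorname{tw}(\Gamma)+1}$ states, as many as a junction tree. This bound is robust, so one family of models on expanders passes from exponentially many states to two as the noise grows. No fixed noise level short of pure noise suffices for all degrees and alphabet sizes.

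Chapter 0 defines the models. Chapter 1 states the results and compares them with earlier work. Chapter 2 contains the proofs, Chapter 3 works out examples, and Chapter 4 concludes.

# Chapter 0. Notation and Preliminaries

We first recall some facts about treewidth and cumulants, and then define the two classes of models to be compared.

Logarithms have base 2, $h$ is the binary entropy function, and $[q]=\{1,\dots,q\}$. For two laws on the same product of finite sets, $W(P,Q)$ is the least expected Hamming distance over their couplings.

A **tree decomposition** of a graph $\Gamma$ is a tree of vertex sets, called bags. Every edge lies in a bag, and the bags containing any given vertex form a nonempty subtree. The **treewidth** $\operatorname{tw}(\Gamma)$ is the least possible size of the largest bag, minus one. The graph with no vertices has treewidth $-1$. We write
$$\operatorname{tw}_z(\Gamma)=\min_{|R|\le z}\operatorname{tw}(\Gamma-R),$$
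where $R$ ranges over vertex sets. We use two standard facts [3, 4].

- **(T1)** Order the vertices arbitrarily. Let $K_v$ be the component of $v$ in the subgraph induced by $v$ and its predecessors. Let $B_v$ consist of $v$ and the neighbors of $K_v$ outside $K_v$. Then $\operatorname{tw}(\Gamma)+1\le\max_v|B_v|$.
- **(T2)** Deleting a suitable set of at most $\operatorname{tw}(\Gamma)+1$ vertices leaves components with at most half of the vertices each.

The **joint cumulants** $\kappa_S$ of random variables $w_i$ are defined by
$$E\prod_{i\in S}w_i=\sum_{\text{partitions }\Pi\text{ of }S}\ \prod_{T\in\Pi}\kappa_T. \tag{0.1}$$
They are multilinear, and they add when independent random vectors are added.

**Definition 1.** An *influence process* consists of finitely many finite-state chains. Given the past, their next states are independent, with
$$P\big(S^{(c)}_{t+1}=j\mid S_t\big)=\sum_b d^{(b,c)}A^{(b,c)}\big(S_t^{(b)},j\big).$$
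Here $d^{(b,c)}\ge0$, $\sum_b d^{(b,c)}=1$, and the matrices $A^{(b,c)}$ are stochastic. Each sensor reads one chain through a memoryless channel. A chain need not carry a sensor.

This is the product form of Asavathiratham [2], called the non-linear approach by Dong [1, Section 2.2]. Our lower bounds apply to a more general object.

**Definition 2.** An *$m$-state influence network* is a sequence of *cells* $X_1,\dots,X_M$, each with at most $m$ values. The cell $X_M$ is constant, and
$$X_a=\phi_a(X_{J_a}),\qquad J_a>a,$$
for $a<M$. The pairs $\omega_a=(J_a,\phi_a)$, each a random parent and a random map, are independent. Some cells are designated as outputs. The *lineage* of cell $a$ is the path $a,J_a,J_{J_a},\dots,M$.

Take an influence process with independent initial states, at most $m$ states per chain, and at most $m$ symbols per sensor. Any finite run is such a network, with the cells numbered backward in time. Since $M$ is unrestricted, lower bounds for networks allow any number of chains, any clock rate and any warm-up period. They also pass to the limiting stationary regime.

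**Definition 3.** A *factorial model* [5, 6] of *type* $(q,\ell,k,D,r)$ has the following parts.

- There are $n$ independent stationary Markov chains $x^v$ on $[q]$, with transition matrices $P_v$ and stationary laws $\pi_v$. Any two rows of $P_v^\ell$ are within total variation distance $1/2$.
- Each sensor has a nonempty *scope* of at most $k$ chains. Each chain lies in at most $D$ scopes.
- At each time, each sensor draws a symbol in $[r]$ from a law depending on the current states in its scope. At *signal level* $\rho$, it reports this symbol with probability $\rho$, and a uniform symbol otherwise. All these draws are independent given the chains.

**Example 1.** The *parity model* on a graph $\Gamma$ has a symmetric chain on $\{\pm1\}$ at each vertex. The sensor at vertex $v$ reports $x^v$, and the sensor at edge $uv$ reports $x^ux^v$. At signal level $\rho$, each report is flipped with probability $(1-\rho)/2$. We write $P_\Gamma$ for the law of one time slice at $\rho=1$.

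# Chapter 1. Introduction

This chapter explains the representability question, reviews the closest earlier work, and states three theorems.

## 1.1 Can a Team of Small Experts Replace a Large One?

Dong [1] proposes the latent structure influence process as a way to compress an exponentially large state space. Where the given variables do not interact linearly, that thesis suggests passing to new variables that do. It also asks which processes hidden Markov models can represent, and how many latent states they need. Together these raise a basic question about the method. If we may introduce as many new chains as we like, can we keep every chain small?

Counting parameters gives no obstruction, because the number of chains is unlimited. The linear evolution of the marginals does not settle the question either, because random sampling creates dependence of every order.

For factorial models, we find that the answer can go either way. When clean observations satisfy many local constraints, a team of any size may need states as large as a junction tree does. With enough sensor noise, two-state experts suffice.

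## 1.2 Comparison with Earlier Work

- **Influence models.** Mixture transitions were studied by Saul and Jordan [7] and Asavathiratham [2]. Pfeffer [8] characterized the conditional tables through which marginals propagate exactly. That characterization concerns a given set of variables, whereas we may add hidden ones.
- **Non-linear networks.** Sigmoid belief networks and Boltzmann machines with enough hidden units are universal approximators [9, 10, 11]. Theorem 2 shows that influence networks with boundedly many states are not. Our construction borrows the idea of Younes [10], refined by Montúfar and Rauh [11], of fixing interactions from the highest order downward. We apply it to cumulants, whose use for binary hidden variables is developed by Sturmfels and Zwiernik [12].
- **Tree realizations.** Forney [13] and Kashyap [14] studied the sizes needed to realize a linear code exactly on a tree. An influence network chooses its tree at random, and its graph of possible parents may be complete. Section 3.2 shows that this freedom can give exponential savings.
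- **Lineages.** Following coalescing lineages backward is the voter model duality of Holley and Liggett [15]. The resampling in Lemma 3 is in the spirit of the inequality of van den Berg and Kesten [16].

We know of no earlier representation theorem of this generality for influence processes, and no earlier treewidth lower bound that allows unlimited hidden chains.

## 1.3 The Number of States Needed

**Theorem 1 (noisy sensors).** *For each type $(q,\ell,k,D,r)$ there are $\rho_0>0$ and $K$ with the following property. For every factorial model of this type with $n$ chains and signal level $\rho\le\rho_0$, there is a time-homogeneous influence process with at most $Kn$ chains such that:*

1. *one chain per sensor, called its display, has $r$ states, and every other chain has two states;*
2. *in stationarity, the displays read every $L=kD+2$ steps have exactly the law of the model's entire observation sequence.*

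*From any initial state, the laws of finite windows of these readings converge to the stationary ones.*

The threshold does not depend on $n$ or on the length of the sequence.

**Theorem 2 (clean sensors).** *Let $\Gamma$ have maximum degree $d\ge1$. Let $m(\Gamma,\Delta)$ be the least $m\ge2$ for which some $m$-state influence network has output law $Q$ with $W(Q,P_\Gamma)\le\Delta$. For $0<\theta\le1/10$,*
$$\big(1-h(5\theta)\big)\big(\operatorname{tw}_{5d\Delta/\theta^2}(\Gamma)+1\big)\ \le\ \log m(\Gamma,\Delta)\ \le\ \max\big\{1,\operatorname{tw}_{\Delta/d}(\Gamma)+1\big\}.$$
*In particular, $P_\Gamma$ is a limit of output laws of $m$-state influence networks if and only if $m\ge2^{\operatorname{tw}(\Gamma)+1}$.*

For $\theta=1/50$ the leading factor exceeds $1/2$. On graphs of bounded degree, the theorem therefore determines $\log m$ within a factor of two, up to a constant rescaling of the error.

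The last theorem shows that the threshold in Theorem 1 must depend on the type.

**Theorem 3 (no universal noise level).** *For every $\rho\in(0,1]$ there is a type with the following property. For infinitely many $n$, some factorial model of this type, with $n$ chains and signal level $\rho$, has a one-slice observation law $P$ satisfying*
$$\operatorname{KL}(P\,\|\,Q)\ge n-\log m,\qquad \|P-Q\|_{\rm TV}\ge1-\sqrt{m2^{-n}}$$
*for every $m$ and every output law $Q$ of an $m$-state influence network.*

# Chapter 2. Constructions and Lower Bounds for the Influence Model

We prove the three theorems in order. The construction works forward in time with cumulants. The two lower bounds work backward in time with lineages.

## 2.1 Noisy Sensors

Noise helps because a weak signal can be written as a difference of stronger ones. An example shows how this produces a product.

**Example 2.** Let $\Gamma$ be bipartite, with every vertex on one side having degree two. Give each vertex $u$ on the other side a fair cell $x^u$. A degree-two vertex $v$ picks one of its neighbors $u,u'$ uniformly and copies that neighbor's bit. Its four-state cell also records $x^v=+1$ if it picked $u$, and $x^v=-1$ otherwise. Now
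$$\tfrac13x^ux^v=\tfrac23\,\mathbf 1[x^v=1]\,x^u-\tfrac13x^u.$$
With probability $2/3$, the sensor on $uv$ reads the cell of $v$. It reports the copied bit if $x^v=1$ and a fair coin otherwise. With probability $1/3$ it reports $-x^u$. The edge $u'v$ is handled symmetrically, and vertex sensors read their own cells through noise. Thus four states realize a slice of the parity model exactly at $\rho=1/3$, whatever the treewidth.

### 2.1.1 Prescribing Cumulants

In this section binary cells take the values $\pm1$. A *form* is an affine function of the binary cells created so far. Its *cost* is the sum of the absolute values of its coefficients, including the constant.

Any form of cost at most 1 can be the conditional mean of a new binary cell. The cell picks a term with probability equal to the absolute value of its coefficient, and copies it with that coefficient's sign. With the remaining probability it flips a fair coin. A *layer* is a set of new cells that are independent given the old ones.

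**Lemma 1.** *Let $g=(g_1,\dots,g_a)$ be forms of cost at most 1. For each nonempty $S\subseteq[b]$, let $\kappa_S$ be a real polynomial in $a$ variables of degree at most $|S|$. Suppose its absolute coefficients sum to at most $\eta$ whenever $|S|\ge2$.*

*After adding one layer of binary cells, whose size is bounded in terms of $a,b$, we can find forms $w_1,\dots,w_b$ whose joint cumulants given the old cells are $\kappa_S(g)$. Moreover,*
$$\operatorname{cost}(w_i)\le\operatorname{cost}\big(\kappa_{\{i\}}(g)\big)+\gamma(\eta),$$
*where $\gamma$ is a finite function depending only on $a,b$, and $\gamma(\eta)\to0$ as $\eta\to0$.*

*Proof.* Let $c_j(u)$ be the $j$th cumulant of a $\pm1$ variable with mean $u$. Differentiating the cumulant generating function gives $c_1=u$ and $c_{j+1}=(1-u^2)c_j'$. Hence $c_j$ has degree exactly $j$.

Let $\alpha$ range over affine functions of $a$ variables whose absolute coefficients sum to at most 1. We claim that the polynomials $c_j(\alpha)$ span all polynomials of degree at most $j$. A linear functional that kills them kills $c_j(z\alpha)$ for $|z|\le1$. Taking the coefficient of $z^j$, it kills $\alpha^j$. By polarization these powers span, which proves the claim. For each $j$, fix a basis of this kind.

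Start with all $w_i=0$, and treat the sets $S$ with $j=|S|\ge2$ in order of decreasing size. Expand the difference between $\kappa_S$ and the current cumulant as $\sum_\alpha\beta_\alpha c_j(\alpha)$. For each term, create a cell $\xi$ with mean $\alpha(g)$. Add
$$\pm|\beta_\alpha|^{1/j}\big(\xi-\alpha(g)\big)$$
to every $w_i$ with $i\in S$, choosing signs whose product is the sign of $\beta_\alpha$.

This adds $\beta_\alpha c_j(\alpha)$ to the cumulant of $S$. For $T\subsetneq S$ with $|T|\ge2$ it adds $\pm|\beta_\alpha|^{|T|/j}c_{|T|}(\alpha)$, which has degree at most $|T|$. No other cumulant changes, so sets already treated stay correct.

Finally add $\kappa_{\{i\}}(g)$ to $w_i$. By induction over the finitely many stages, each $|\beta_\alpha|$ is bounded by a function of $\eta$ that tends to zero with $\eta$. This gives the cost bound. ∎

The lemma already characterizes the channels that influence networks can compute up to noise. Here a network may have input cells, which have no parents.

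**Corollary 1.** *A channel from $x\in\{\pm1\}^a$ to $Y\in\{\pm1\}^b$ is computed by a two-state influence network at some positive signal level if and only if $E[\prod_{i\in S}Y_i\mid x]$ has degree at most $|S|$ in $x$ for every $S$.*

*Proof.* Noise multiplies this moment by $\rho^{|S|}$. Given all the random choices in a network, each output depends on at most one input. This proves necessity, which is the moment closure known from [2]. Conversely, the degree condition passes to cumulants by (0.1). Apply Lemma 1 with $g=x$, and draw outputs with means $\rho w_i$ for small $\rho$. ∎

### 2.1.2 Proof of Theorem 1

We must apply Lemma 1 at every time step without letting the costs accumulate. Mixing provides a margin in cost, and a small scale factor $\mu$ makes the higher cumulants fit within that margin. All implicit constants below depend only on the type.

**Features.** Put $\lambda=2^{-1/\ell}$ and
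$$\Psi_v=\big\{\lambda^{-j}P_v^j\big(\mathbf 1_A-\pi_v(A)\big):A\subseteq[q],\ 0\le j<\ell\big\}.$$
These functions are bounded by 2. A function with mean zero and oscillation at most 1 is a convex combination of the functions $\mathbf 1_A-\pi_v(A)$, by integrating over its level sets. Since $P_v^\ell$ contracts oscillations by a factor of at least two,
$$P_v\psi\in\lambda\cdot\operatorname{conv}\Psi_v\qquad(\psi\in\Psi_v). \tag{2.1}$$

Fix a small $\mu\in(0,1/2]$, to be chosen below. A *feature* of sensor $e$ is a product
$$\chi(x)=\prod_{v\in I}\mu\psi_v(x^v),\qquad \psi_v\in\Psi_v,$$
where $I$ is a subset of its scope. We index features by the choices of $I$ and the $\psi_v$. Each sensor has $O(1)$ features, all bounded by 1.

We maintain a form $g_{e,\chi}$ of cost at most 1 for each feature. For $I=\emptyset$ it is the constant 1. The invariant is
$$E\Big[\Phi\prod_e g_{e,\chi_e}\Big]=E\Big[\Phi\prod_e\chi_e(x)\Big] \tag{2.2}$$
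for every choice of one feature per sensor and every function $\Phi$ of the symbols reported so far. The left side refers to our network and the right side to the factorial model.

Call a polynomial in the forms *admissible* if each monomial contains at most one form per sensor. By linearity, (2.2) lets us substitute $\chi(x)$ for $g_{e,\chi}$ in any admissible polynomial.

One round advances every chain, and then produces every sensor's report.

**Time update of chain $v$.** We use Lemma 1 to replace the forms of all features involving $v$. Its inputs are the forms of the at most $D$ sensors whose scopes contain $v$.

Consider $j$ such features belonging to distinct sensors $e_1<\dots<e_j$. Write them as $\mu\psi_i\chi_i'$, where $\chi_i'$ does not involve $v$. Given the present state, the joint cumulant of $\psi_1,\dots,\psi_j$ at the next state of chain $v$ is a bounded function of $x^v$. It therefore equals
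$$b_0+\sum_{\psi\in\Psi_v}b_\psi\psi(x^v)$$
with coefficients $O(1)$. When $j=1$, (2.1) lets us take $b_0=0$ and $\sum|b_\psi|\le\lambda$. For the corresponding new forms, prescribe the cumulant
$$\mu^{j-1}\Big(\mu b_0\,g_{e_1,\chi_1'}+\sum_\psi b_\psi\,g_{e_1,\mu\psi\chi_1'}\Big)\prod_{i=2}^j g_{e_i,\chi_i'}. \tag{2.3}$$
Prescribe zero for every set containing two forms of the same sensor.

The polynomial (2.3) has degree at most $j$, is admissible, and involves only $e_1,\dots,e_j$. Substitution turns it into the true conditional cumulant of the updated features. By (0.1), the conditional expectation of the updated product in (2.2) is admissible, and substitution turns it into the true conditional expectation. Thus (2.2) is preserved.

For $j\ge2$ the coefficients of (2.3) are $O(\mu)$. The new forms therefore cost at most $\lambda+\gamma(O(\mu))$. Choose $\mu$ so that this is at most $\lambda'=(1+\lambda)/2$. After all chains have been advanced, every form with $I\ne\emptyset$ costs at most $\lambda'$.

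**Report of sensor $e$.** Write the probability of reporting $y$ as $1/r+\rho f_y(x)$, where $\sum_yf_y=0$ and $|f_y|\le1$.

Any function $f$ of the scope has an expansion in features. To obtain it, apply in each variable the identity
$$\varphi=\pi_v(\varphi)+\sum_s\varphi(s)\big(\mathbf 1_{\{s\}}-\pi_v(s)\big).$$
Let $\langle f\rangle$ be this expansion with each $\chi$ replaced by $g_{e,\chi}$. It is linear in $f$, with coefficients $O(\mu^{-k}\max|f|)$.

Use Lemma 1 to produce new forms $g'_{e,\chi}$, for $I\ne\emptyset$, and forms $w_1,\dots,w_{r-1}$. Prescribe their conditional means and covariances by
$$Eg'_{e,\chi}=g_{e,\chi},\qquad Ew_y=\rho\langle f_y\rangle,\qquad \operatorname{Cov}(w_y,g'_{e,\chi})=\rho\big(\langle f_y\chi\rangle-\langle f_y\rangle g_{e,\chi}\big).$$
Prescribe zero for all other joint cumulants of distinct forms. Choose $\rho_0$ small enough that, for $\rho\le\rho_0$, each $g'_{e,\chi}$ costs less than 1 and $\sum_{y<r}\operatorname{cost}(w_y)\le1/r$.

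Put $w_r=-\sum_{y<r}w_y$, and draw the display $Y$ with probabilities $1/r+w_y$. This is a valid influence update. Indeed, write $w_y=\sum_b c_b(y)X_b$, counting the constant as a cell, and put $z_b=\max_y|c_b(y)|$. The display picks $b$ with probability $rz_b$ and then uses the law $1/r+c_b(y)X_b/(rz_b)$. With the remaining probability it is uniform.

For every feature, including the constant one,
$$E\big[\mathbf 1[Y=y]\,g'_{e,\chi}\mid\text{old cells}\big]=\tfrac1r g_{e,\chi}+\rho\langle f_y\chi\rangle.$$
The right side is affine in the forms of sensor $e$. Substitution turns it into $(1/r+\rho f_y)\chi$. Hence (2.2) holds with the new report included in $\Phi$.

**Assembly.** End the round by replacing each form with $I\neq\emptyset$ by a fresh binary cell with that mean. Call these the *stored cells*. They are conditionally independent, so (2.2) is preserved.

Color the model's chains with $kD$ colors so that chains in a common scope have different colors. Time updates of one color involve disjoint sets of sensors and can share a layer. The applications of Lemma 1 for the reports share one more layer. The displays and stored cells form the last layer.

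This gives $L=kD+2$ layers. Add cells that copy values forward, so that each layer reads only the preceding one. There are $O(n)$ cells in all. Make each cell a chain, and let the first layer read the stored cells. The result is a time-homogeneous influence process whose last layer, read every $L$ steps, performs successive rounds.

It remains to initialize (2.2). Draw $x$ from its stationary law, and then draw the stored cells independently with means $\chi(x)$. This satisfies (2.2) with $\Phi=1$. Every round preserves these equations, and their right sides do not change.

All means of stored cells lie strictly between $-1$ and $1$, so their transition matrix over one round is positive. Their law therefore converges, from any start, to a unique invariant law. That law satisfies the same equations.

Starting from the invariant law, (2.2) holds for all $\Phi$ at all times. Taking every feature to be constant shows that the two observation sequences have the same law. ∎

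## 2.2 Clean Sensors

In the parity model, the bit at $v$ can be read directly, or recovered from a neighbor and the connecting edge. We will show that two such readings can agree only if their lineages meet before the bit is decided. The meeting times then order the vertices, and this order yields a tree decomposition.

### 2.2.1 Agreement Forces Lineages to Meet

For $0\le s\le M-1$, let $\mathcal G_s$ be generated by $\omega_1,\dots,\omega_s$, and let $\mathcal F_s$ be generated by the remaining $\omega_a$. These σ-algebras are independent.

**Lemma 2.** *Let $f$ be a $\pm1$-valued function of a set $A$ of cells, and let $\theta>0$. There is a $\pm1$-valued variable $\hat f$ with $P(\hat f\ne f)\le\theta$ and the following property.*

*Let $g$ be any $\pm1$-valued function of a set $B$ of cells, and put $\varepsilon=P(f\ne g)$. Let $\sigma$ be the first cell lying both on a lineage from $A$ and on a lineage from $B$. Outside an event of probability at most $2\varepsilon/\theta^2$, every $0\le s<\sigma$ satisfies*
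$$\hat f\text{ is }\mathcal F_s\text{-measurable},\qquad P(\hat f\ne f\mid\mathcal G_s)\le2\theta. \tag{2.4}$$

*Proof.* Fix $t\le M-1$. For $s\le t$ put $f_s^t=E[f\mid\mathcal G_s\vee\mathcal F_t]$, and define $g_s^t$ in the same way.

Whether cell $s$ lies on a lineage from $A$ is determined by $\mathcal G_{s-1}$. If it does not, then $f$ does not depend on $\omega_s$, and $f_s^t=f_{s-1}^t$. The same holds for $B$ and $g$. Thus $\{s<\sigma\}\in\mathcal G_{s-1}$, and on this event at most one of the two martingales moves at step $s$.

Define the stopped martingale
$$N_s^t=\sum_{a=1}^s\mathbf 1[a<\sigma]\,(f_a^t-f_{a-1}^t).$$
Each of its squared increments is at most the corresponding squared increment of $f_s^t-g_s^t$. Orthogonality of increments gives
$$E(N_t^t)^2\le E(f-g)^2=4\varepsilon. \tag{2.5}$$

The predictor $\operatorname{sign}f_0^t$, with $\operatorname{sign}0=1$, errs with probability $u(t)=(1-E|f_0^t|)/2$. Note that $u(0)=0$. Let $t_*$ be the largest $t\le M-1$ with $u(t)\le\theta$, and set $\hat f=\operatorname{sign}f_0^{t_*}$. This choice does not involve $g$.

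We first show that
$$P(\sigma>t_*+1)\le\varepsilon/\theta^2. \tag{2.6}$$
This is trivial if $t_*=M-1$. Otherwise take $t=t_*+1$. On $\{\sigma>t\}$ we have $|N_t^t|=|f-f_0^t|\ge1-|f_0^t|$. This event is independent of $f_0^t$. By (2.5) and Jensen's inequality, $4\varepsilon\ge P(\sigma>t)\cdot4u(t)^2$, which proves (2.6). Outside this event, $s<\sigma$ implies $s\le t_*$, giving the first part of (2.4).

Now take $t=t_*$ and consider the martingale $H_s=E[\hat fN_t^t\mid\mathcal G_s]$ for $s\le t$. By (2.5) and Doob's maximal inequality,
$$P\big(\max_s|H_s|>2\theta\big)\le\varepsilon/\theta^2.$$
Since $\hat f$ is $\mathcal F_t$-measurable, $H_s=E[\hat fN_s^t\mid\mathcal G_s]$. On $\{s<\sigma\}$ this equals
$$E[\hat ff\mid\mathcal G_s]-E[\hat ff]=2P(\hat f\ne f)-2P(\hat f\ne f\mid\mathcal G_s).$$
The second part of (2.4) follows. ∎

The bound (2.5) does not involve the number of cells. This is why adding chains cannot help.

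### 2.2.2 Proof of Theorem 2

For the upper bound, choose $R$ with $|R|\le\Delta/d$ and root an optimal tree decomposition of $\Gamma-R$. Give each bag a cell holding its bits. The cell copies the bits it shares with its parent bag and draws the others uniformly. Each sensor of $\Gamma-R$ reads a suitable bag, and the remaining sensors flip fair coins. The expected number of errors is at most $(d+1)|R|/2\le\Delta$.

For the lower bound, couple the outputs $Y_v,Y_{uv}$ with independent uniform bits $x^v$ and their products, so that the error probabilities sum to at most $\Delta$. Put $\varepsilon_{uv}=P(Y_uY_vY_{uv}=-1)$. Then $\sum_{uv}\varepsilon_{uv}\le d\Delta$.

**Step 1: delete a few vertices.** Let $\hat Y_v$ be the predictor that Lemma 2 supplies for $f=Y_v$. For each neighbor $u$, apply the lemma with $g=Y_uY_{uv}$, and call the meeting cell $\sigma_{vu}$.

Call the edge $uv$ *sound* at an outcome if the outcome avoids the exceptional events for both $(v,u)$ and $(u,v)$, and
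$$\max_sP(Y_uY_vY_{uv}=-1\mid\mathcal G_s)\le\theta. \tag{2.7}$$
By Lemma 2 and Doob's inequality, the edge is unsound with probability at most $\varepsilon_{uv}(4/\theta^2+1/\theta)$.

Fix an outcome $\omega^*$ of positive probability at which the number of unsound edges is at most its mean. Let $R$ contain one endpoint of each unsound edge, and every vertex with $P(Y_v\ne x^v)>\theta$. Then
$$|R|\le d\Delta(4/\theta^2+1/\theta)+\Delta/\theta\le5d\Delta/\theta^2.$$
We will bound the treewidth of $\Gamma'=\Gamma-R$. Isolated vertices can be discarded, because they need bags of size one and $\log m\ge1$.

**Step 2: order the vertices.** Put $\tau_v=\max_u\sigma_{vu}(\omega^*)$, where $u$ ranges over the neighbors of $v$ in $\Gamma'$. Order the vertices by increasing $\tau_v$, breaking ties arbitrarily, and form $K_v$ and $B_v$ as in (T1).

Fix $v$ and write $t=\tau_v$. Every $u\in K_v$ has $\tau_u\le t$. Every $w\in B_v$ has $\tau_w\ge t$, because a neighbor of $K_v$ preceding $v$ would belong to $K_v$. Let $\Omega$ be the event that $\omega_1,\dots,\omega_{t-1}$ agree with $\omega^*$.

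**Step 3: one cell nearly determines the bag.** For each output $i$, let $p_i$ be the first cell numbered at least $t$ on its lineage. On $\Omega$, this cell is fixed and $Y_i$ is a fixed function of $X_{p_i}$.

Lineages that have met stay together. Hence, for $u\in K_v$ and any neighbor $w$ in $\Gamma'$,
$$p_u\in\{p_w,p_{uw}\}. \tag{2.8}$$
If $w\in K_v$ too, then also $p_w\in\{p_u,p_{uw}\}$, which forces $p_u=p_w$. Since $K_v$ is connected, all its vertices have the same cell $p$.

Put $Z_v=Y_v$. For each other $w\in B_v$, choose a neighbor $u\in K_v$. Put $Z_w=Y_w$ if $p_w=p$, and $Z_w=Y_uY_{uw}$ otherwise. By (2.8), on $\Omega$ the vector $Z$ is a function of $X_p$. It therefore lies in a fixed list $\mathcal L$ of at most $m$ vectors. By (2.7), $P(Z_w\ne Y_w\mid\Omega)\le\theta$.

**Step 4: the bag is still nearly uniform.** Each $w\in B_v$ has a sound edge $wu'$ with $\sigma_{wu'}(\omega^*)>t-1$. By (2.4), $\hat Y_w$ is $\mathcal F_{t-1}$-measurable and $P(\hat Y_w\ne Y_w\mid\Omega)\le2\theta$.

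Given $\Omega$, the expected Hamming distance from $(\hat Y_w)_{w\in B_v}$ to $\mathcal L$ is thus at most $3\theta|B_v|$. This vector is independent of $\Omega$, so the bound also holds without conditioning.

Since $P(\hat Y_w\ne x^w)\le2\theta$, the uniform vector $(x^w)_{w\in B_v}$ has expected distance at most $5\theta|B_v|$ from $\mathcal L$. Describe it by a nearest point of $\mathcal L$ and the set of differing coordinates. Subadditivity of entropy and concavity of $h$ give
$$|B_v|\le\log m+|B_v|\,h(5\theta).$$
Now (T1) proves the lower bound.

For the last assertion of the theorem, let $\Delta\to0$ and then $\theta\to0$. The converse is the upper bound at $\Delta=0$. ∎

## 2.3 An Arbitrary Level of Noise

Random parents give the network a choice of trees, but every tree has a balanced cut at one cell. Naming such a cut costs only one bit per sensor. With large alphabets, this cost is small compared with the information that must cross the cut.

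**Lemma 3.** *Let $Q$ be the output law of an $m$-state influence network with output set $\mathcal O$. For nonempty $U\subseteq\mathcal O$ there are measures $a_U$ on the values of $Y_U$, each of mass at most $m$, such that for every $F\subseteq\mathcal O$ with $|F|\ge2$,*
$$Q(y)\le\sum_{U:\ |F|/3\le|U\cap F|\le2|F|/3}a_U(y_U)\,Q(y_{\mathcal O\setminus U}).$$

*Proof.* By appending copies, assume the outputs are distinct cells that no cell reads.

For a fixed $U$, follow its lineages, always revealing $\omega_a$ at the smallest current position. Stop when all positions coincide. This expresses $Y_U$ as a function of one cell, with at most $m$ values in its range. Let $a_U(z)$ be the probability that $z$ lies in this range.

Call $U$ *separated* if no lineage from $\mathcal O\setminus U$ visits a revealed cell. Replace the revealed $\omega_a$ by independent copies. The resulting configuration has the original law and is independent of the revealed data. If $U$ is separated, the outputs outside $U$ do not change. Hence
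$$P(Y=y,\ U\text{ separated})\le a_U(y_U)\,Q(y_{\mathcal O\setminus U}).$$

It remains to find a separated set of the required size at every outcome. Let $w$ be the first cell visited by more than two thirds of the lineages from $F$. It is not an output. Group the outputs whose lineages visit $w$ according to the cell from which they enter it.

Each group contains at most two thirds of $F$. Hence some union $U$ of groups contains between one third and two thirds of $F$. All cells revealed for $U$ precede $w$. Any lineage visiting one of them enters $w$ with a group in $U$, so $U$ is separated. ∎

*Proof of Theorem 3.* For arbitrarily large $d$ there are infinitely many $d$-regular graphs whose eigenvalues other than the top one have absolute value at most $2\sqrt d$. By the expander mixing lemma, disjoint vertex sets $A,A'$ in such a graph on $n$ vertices are joined by at least $d|A||A'|/n-\sqrt d\,n$ edges [17]. Choose $d\ge16/\rho$ so large that this is at least $3n/\rho$ whenever $|A|,|A'|\ge\rho n/12$.

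Put a chain at each vertex, uniform on $[q]$ and independent over time. The sensor on edge $uv$ draws the symbol $(x^u,x^v)$. This model has type $(q,1,2,d,q^2)$.

Let $F$ be the set of sensors whose symbols are not replaced by noise. Call $F$ *good* if $|F|\ge\rho dn/4$ and an edge of $F$ joins any two disjoint vertex sets of size at least $\rho n/12$. A Chernoff bound and a union bound give
$$P(F\text{ not good})\le e^{-\rho dn/16}+3^ne^{-3n}\le2e^{-n}.$$

Fix a good $F$ and a set $U$ in the sum of Lemma 3. Let $B$ be the set of vertices meeting both $F\cap U$ and $F\setminus U$. We claim that $|B|\ge\rho n/24$. Otherwise each of these edge sets has at least $\rho dn/24$ edges avoiding $B$, which span at least $\rho n/12$ vertices. The two vertex sets are disjoint and no edge of $F$ joins them, a contradiction.

Let $P_F$ be the observation law given $F$. The uniform vector $(x^v)_{v\in B}$ can be read as a function $z_1(y_U)$, and also as a function $z_2(y_{\mathcal O\setminus U})$. Two applications of the Cauchy–Schwarz inequality give
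$$\sum_y\sqrt{P_F(y)\,a_U(y_U)\,Q(y_{\mathcal O\setminus U})}\le\sum_z\sqrt{q^{-|B|}\,a_U(z_1=z)\,Q(z_2=z)}\le\sqrt{mq^{-|B|}}.$$
There are at most $2^{dn}$ pairs $(F,U)$. By Lemma 3 and subadditivity of the square root,
$$\mathcal A:=\sum_y\sqrt{P(y)Q(y)}\le2^{dn}q^{-\rho n/48}\sqrt m+\sqrt{2e^{-n}}.$$
Choose $q$ with $q^{\rho/48}\ge2^{d+1}$. Then $\mathcal A\le\sqrt{m2^{-n}}$ for large $n$. The standard inequalities $\operatorname{KL}(P\|Q)\ge-2\log\mathcal A$ and $\|P-Q\|_{\rm TV}\ge1-\mathcal A$ finish the proof. ∎

# Chapter 3. Examples

We first apply Theorems 1 and 2 to the same family of models. We then examine the roles of random parents and of independent chains.

## 3.1 A Transition on Expanders

Take a family of 3-regular graphs in which every set $A$ of at most $n/2$ vertices has at least $\beta|A|$ outside neighbors, for a fixed $\beta\in(0,1]$ [17]. In their parity models, let each chain flip with a fixed probability in $(0,1)$.

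**Corollary 2.** *There are $0<\rho_0<\rho_1<1$ and $c>0$, independent of $n$, with the following properties.*

- *For $\rho\le\rho_0$, the model is reproduced exactly, in the sense of Theorem 1, by $O(n)$ two-state chains.*
- *For $\rho\ge\rho_1$, every $m$-state influence network within $W$-distance $cn$ of one time slice has $m\ge2^{cn}$.*

*Proof.* The first statement is Theorem 1.

For the second, apply (T2) to $\Gamma-R$ to obtain a separating set $S$. If $|R|+|S|\le n/4$, some union of the remaining components has between $n/4$ and $n/2$ vertices. Its outside neighbors lie in $R\cup S$. In either case $|R|+|S|\ge\beta n/4$, so
$$\operatorname{tw}_{\beta n/8}(\Gamma)+1\ge\beta n/8.$$
The noisy slice is within distance $5(1-\rho)n/4$ of $P_\Gamma$. Apply Theorem 2 with $\theta=1/50$, taking $c$ and $1-\rho_1$ small. ∎

## 3.2 Random Parents Are Essential

The saving in Corollary 2 is unavailable to a fixed tree. Suppose a network with nonrandom parents reproduces one slice exactly at some $\rho>0$. Take $F$ to be the vertex sensors. The separated set $U$ in the proof of Lemma 3 is now fixed, and its outputs are independent of the others given one cell. Thus the matrix $Q(y_U,y_{\mathcal O\setminus U})$ has rank at most $m$.

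Noise acts invertibly on each sensor, so this rank is the same as at $\rho=1$. By expansion, a matching of $\Omega(n)$ edges crosses the vertex partition defined by $U$. Each such edge makes one endpoint's bit readable on both sides. The rank is therefore $2^{\Omega(n)}$, at every positive signal level.

## 3.3 A Single Large Chain

Every finite hidden Markov process with an irreducible aperiodic chain is a factorial model with one chain and one sensor. By Theorem 1, after enough noise it is reproduced by two-state chains and one display.

Without noise, the states may not compress at all. The parity model on the complete graph with $n\ge2$ vertices is a hidden Markov process with $N=2^n$ states and binary sensors. By Theorem 2, its one-slice law stays a positive distance from every influence network with $N-1$ states per cell.

## 3.4 Coupled Chains

The linear size in Theorem 1 does not extend to arbitrary coupled chains. Let $x_{t+1}=Ax_t+\xi_t$ over $\mathbb F_2^n$, where $A$ is the companion matrix of a primitive polynomial. Let the bits of $\xi_t$ be independent, each equal to one with probability in $(0,1/2)$. Every chain has at most two parents.

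Observe one bit as $Y_t=\pm1$, at any positive signal level. In stationarity, $E[Y_0Y_s]$ is nonzero exactly when $2^n-1$ divides $s$.

In a time-homogeneous influence process, the conditional marginals evolve by the influence matrix, whose size is the total number $\sum_cm_c$ of states. By the Cayley–Hamilton theorem, the sequence $E[Y_0Y_s]$, $s\ge1$, satisfies a monic linear recurrence of that order, at any fixed clock rate. Here the sequence has $2^n-2$ zeros followed by a nonzero term. Exact reproduction therefore requires $\sum_cm_c\ge2^n-1$.

# Chapter 4. Conclusions

For factorial models with local sensors, whether small experts can replace a large one depends on the noise. Enough noise permits an exact representation of linear size with two-state hidden chains. For clean parity sensors, no number of hidden chains improves on the state size of a junction tree.

These results concern representation, and do not give an efficient filter for the processes constructed. The signal level $\rho_0$ produced by our proof is very small, and $\rho_1$ is very close to one. We have not determined what happens between them, or whether the faster clock in Theorem 1 is necessary.
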